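\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Minimax testing and support recovery\\ for large sparse Toeplitz covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ independent Gaussian vectors of dimension $p$. Their Toeplitz correlation matrix has $s$ non-zero lags among the first $S<p/2$, each of modulus at least $\sigma$. For all $n,p,s,S$, the minimax threshold for testing against white noise is $np\sigma^2\asymp\log(1+\sqrt S/s)$. For positive correlations it is $np\sigma^2\asymp\log(1+S/s^2)$. One test, which does not use $s$, attains both rates. When $s=o(\sqrt S)$ we find the exact constant, and the same test attains it. For $s\le S/2$, the threshold for recovering the lags with Hamming risk $\delta$ is $np\sigma^2\asymp s\log(s/\delta)+\log S$, throughout the range of $\sigma$ allowed by positive definiteness. These results improve the testing and selection theorems of Bettache, Butucea and Sorba and supply matching lower bounds.
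\end{abstract}

\section{Introduction}

A fitted model is commonly checked by asking whether its residuals look like white noise. If they do not, the next question is which lags carry the correlation. Both questions are hardest when the correlations are small and occupy a few unknown lags in a long range. This paper determines how small they can be.

Let $X_1,\dots,X_n$ be independent $\mathcal N_p(0,\Sigma)$ vectors, where $\Sigma=(\theta_{a-b})_{a,b\le p}$, $\theta_0=1$ and $\theta_{-j}=\theta_j$. Suppose that exactly $s$ positive lags have $\theta_j\ne0$, that they are at most $S<p/2$, and that $|\theta_j|\ge\sigma$ at each of them. Bettache, Butucea and Sorba \cite{BBS} gave non-asymptotic conditions on $\sigma$ that suffice for testing $\Sigma=I_p$ and for selecting the lags. They did not prove lower bounds.

\bigskip
{\bf Contributions} Theorem \ref{rate} gives the minimax separation rates of the one-sided and two-sided problems, for all $n\ge1$ and $1\le s\le S<p/2$. No bound on the spectrum of $\Sigma$ is assumed. The gain over \cite{BBS} is polynomial in $s$. For example, at $s=\sqrt S$ their conditions require $np\sigma^2$ of order $\sqrt S$ (one-sided) and $S^{3/2}\log S$ (two-sided), whereas the correct order is $1$. Theorem \ref{sharp} gives the exact constant whenever $s=o(\sqrt S)$. A single test, free of $s$, is optimal in all these cases.

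Theorem \ref{select} gives the minimax threshold for lag selection. The product $s\log S$ of \cite{BBS} becomes the sum $s\log(2s)+\log S$. The selector whitens the empirical covariances and then decides the lags one at a time. The lower bound shows that selection, unlike testing, is much harder here than for a sparse Gaussian mean.

\bigskip
{\bf Bibliography} For a sparse Gaussian mean, the sharp detection boundary is due to Ingster \cite{Ing}; see also Donoho and Jin \cite{DJ}. Non-asymptotic rates are in Baraud \cite{Bar} and Collier, Comminges and Tsybakov \cite{CCT}. Our priors, our exponential statistics and the truncated second moment method come from this literature. Selection under Hamming loss in that model is treated in \cite{BNST}.

For covariance matrices, Cai and Ma \cite{CM} studied alternatives separated in Frobenius norm, and Butucea and Zgheib \cite{BZ} studied Toeplitz ellipsoids. The asymptotic equivalence theorem of Golubev, Nussbaum and Zhou \cite{GNZ} requires spectral densities that are uniformly smooth and bounded away from zero, so it does not cover our classes.

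Apart from \cite{BBS}, the closest work we know is that of Guay, Guerre and Lazarov\'a \cite{GGL}. For one weakly dependent series, not necessarily Gaussian, with unknown $S=o(\sqrt p)$, their adaptive Box--Pierce test detects $p\sigma^2\gtrsim\sqrt S/s$ up to an adaptation factor. This agrees with our two-sided rate when $s\ge\sqrt S$. Xiao and Wu \cite{XW} studied the maximum of the empirical covariances. Whitening was used for sparse detection by Hall and Jin \cite{HJ}. Our selector also borrows decision feedback from channel equalization \cite{BPk} and random rounding from replicable learning \cite{ILPS}.

\section{Functionals of the empirical covariances}

Throughout, $1\le s\le S<p/2$ and $N=np$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. The subscript $0$ in $\P_0,\E_0$ refers to $\Sigma=I_p$.

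\begin{definition}
Let $\mathcal C_S$ be the set of positive definite Toeplitz matrices with $\theta_0=1$ and $\theta_j=0$ for $j>S$. The support of $\Sigma\in\mathcal C_S$ is $A=\{j\ge1:\theta_j\ne0\}$. As in \cite{BBS}, set
\[
\F(s,S,\sigma)=\{\Sigma\in\mathcal C_S:\ |A|=s,\ |\theta_j|\ge\sigma\text{ for all }j\in A\}.
\]
The class $\F_+(s,S,\sigma)$ is defined by requiring $\theta_j\ge\sigma$ instead. Suprema over an empty class are zero.
\end{definition}

For $1\le j\le S$ put $N_j=n(p-j)\in[N/2,N]$ and
\[
Z_j=\frac1{\sqrt{N_j}}\sum_{i=1}^n\sum_{t=1}^{p-j}X_i^tX_i^{t+j},\qquad
\mu_j=\E_\Sigma Z_j=\sqrt{N_j}\,\theta_j,\qquad \xi_j=Z_j-\mu_j .
\]
Under $\P_0$ the $Z_j$ are uncorrelated and have variance one, but they are dependent. We first consider the statistic of Box--Pierce type \cite{BP}
\[
Q=\sum_{j=1}^S\frac{N_j}{N}(Z_j^2-1).
\]

\begin{proposition}\label{port}
We have $\E_0Q^2\le CS$. For every $\Sigma\in\mathcal C_S$, we have $\E_\Sigma Q\ge|\mu|^2/6-C|\mu|$.
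\end{proposition}

The next result shows that, for the sparse alternatives that $Q$ may miss, $\xi$ resembles a standard Gaussian vector.

\begin{proposition}\label{local}
For every $K\ge1$ there are $S_K,C_K$ with the following property. Let $S\ge S_K$, and let $\Sigma\in\mathcal C_S$ satisfy $|A|\le\sqrt S$ and $|\mu|^2\le K\sqrt S$. Let $1\le\lambda^2\le3\log S$. Then:
\begin{enumerate}
\item[(a)] $\E_\Sigma\xi_j^2\le2$ and $\E_\Sigma e^{\lambda\xi_j-\lambda^2/2}\le e$ for all $j\le S$.
\item[(b)] For every $J\subseteq\{1,\dots,S\}$,
\[
\E_\Sigma\Big(\sum_{j\in J}(e^{\lambda\xi_j-\lambda^2/2}-1)\Big)^2\le C_KSe^{\lambda^2}.
\]
\item[(c)] The vector $(\xi_j)_{j\in A}$ can be coupled with independent standard Gaussian variables $(G_j)_{j\in A}$ so that $\E\sum_{j\in A}(\xi_j-G_j)^2\le C_K|A|/\sqrt S$.
\end{enumerate}
\end{proposition}

For selection we must also handle matrices far from the identity. Let $p\ge4$ and $\ell=\lfloor p/4\rfloor$, and use the same time window at every lag:
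\[
Y_j=\frac1{n\ell}\sum_{i=1}^n\sum_{t=1}^{\ell}X_i^tX_i^{t+j},\qquad 1\le j<S+\ell .
\]
For an even real sequence $\vartheta$ and a filter $h=(h_0,\dots,h_{\ell-1})\in\mathbb R^\ell$, define
\[
\Omega(\vartheta)_{ab}=\sum_{|v|<\ell}\Big(1-\frac{|v|}\ell\Big)\vartheta_v\vartheta_{v+a-b}\quad(0\le a,b<\ell),\qquad
\|h\|_*=\sup_\omega\Big|\sum_ah_ae^{ia\omega}\Big| .
\]
Note that $|h|\le\|h\|_*\le|h|_1$.

\begin{proposition}\label{filter}
Let $\Sigma\in\F(s,S,\sigma)$ and $\Omega=\Omega(\theta)$. Then $\Omega$ is positive semidefinite and $|\Omega_{ab}|\le2s+1$. Moreover:
\begin{enumerate}
\item[(a)] For $h\in\mathbb R^\ell$, $1\le k\le S$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big|\sum_ah_a(Y_{k+a}-\theta_{k+a})\Big|\le C\sqrt{\frac{x\,h^T\Omega h}{N}}+C\frac{xs\|h\|_*}{N}.
\]
\item[(b)] There is a filter with $h_0=1$ and $h^T\Omega h+\|h\|_*^2\le C$.
\end{enumerate}
\end{proposition}

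Without filtering, the variance term in (a) can be of order $s/N$. The filter in (b) reduces it to order $1/N$.

\section{Minimax testing for stationary time series}

We test $H_0:\Sigma=I_p$ against $\F=\F(s,S,\sigma)$ or against $\F_+=\F_+(s,S,\sigma)$. The risk of a test $\Delta\in\{0,1\}$ is
\[
R(\Delta,\F)=\P_0(\Delta=1)+\sup_{\Sigma\in\F}\P_\Sigma(\Delta=0).
\]
Fix $\alpha\in(0,1/2)$. For a statistic $W$, let $q(W,a)=\inf\{t:\P_0(W>t)\le a\}$. These quantiles involve no unknown parameter.

\subsection{Moderately sparse alternatives}

Put $L=\sum_{j\le S}Z_j$ and
\[
\Delta^{MS}=\one\big\{|L|>q(|L|,\alpha/4)\ \text{ or }\ |Q|>q(|Q|,\alpha/4)\big\}.
\]

\begin{theorem}\label{MS}
For every $\Sigma\in\mathcal C_S\setminus\{I_p\}$,
\[
\P_\Sigma(\Delta^{MS}=0)\le C\left(\frac{\sqrt{S/\alpha}}{\max\{|\mu|^2,\ |\sum_j\mu_j|\}}\right)^{1/4}.
\]
\end{theorem}

The proof uses anti-concentration in place of a variance bound under the alternative. This is why the spectrum of $\Sigma$ does not appear.

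\subsection{Highly sparse alternatives and the combined test}

For integers $1\le k\le3\log S$, put
\[
H_k=\sum_{j=1}^S\big(e^{-k/2}\cosh(\sqrt k\,Z_j)-1\big),\qquad q_k=q\Big(H_k,\frac{\alpha}{4k^2}\Big).
\]
Let $\Delta^{HS}=\one\{H_k>q_k\text{ for some }k\}$ and $\Delta^*=\max(\Delta^{MS},\Delta^{HS})$. A union bound gives $\P_0(\Delta^*=1)\le\alpha$. Define
\[
\psi^2=\frac1{np}\log\Big(1+\frac{\sqrt S}{s}\Big),\qquad
\psi_+^2=\frac1{np}\log\Big(1+\frac{S}{s^2}\Big).
\]

\begin{theorem}\label{rate}
There are $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that for all $n\ge1$ and $1\le s\le S<p/2$:
\begin{enumerate}
\item[(i)] if $\sigma\ge C_\alpha\psi$, then $R(\Delta^*,\F)\le2\alpha$;
\item[(ii)] if $\sigma\le c_\alpha\psi$, then $\inf_\Delta R(\Delta,\F)\ge1-\alpha$.
\end{enumerate}
Both statements also hold with $(\psi_+,\F_+)$ in place of $(\psi,\F)$.
\end{theorem}

For $s<\sqrt S$, set
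\[
\mu_*=\begin{cases}\sqrt{\log(S/s^2)},&s\ge S^{1/4},\\ \sqrt{2\log S}-\sqrt{2\log s},&s<S^{1/4},\end{cases}
\qquad\qquad \sigma_*=\frac{\mu_*}{\sqrt{n(p-S)}}.
\]

\begin{theorem}\label{sharp}
Let $S\to\infty$ and $s=o(\sqrt S)$, with $n\ge1$ and $p>2S$ varying arbitrarily. Fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\sigma\ge(1+\eps)\sigma_*$, then $\sup_{\Sigma\in\F}\P_\Sigma(\Delta^*=0)\to0$ for every fixed $\alpha$.
\item[(ii)] If $\sigma\le(1-\eps)\sigma_*$, then $\inf_\Delta R(\Delta,\F_+)\to1$.
\end{enumerate}
Since $\F_+\subseteq\F$, the boundary $\sigma_*$ is sharp for both problems.
\end{theorem}

\begin{remark}
Once the quantiles are tabulated, the fast Fourier transform computes $\Delta^*$ in $O(np\log p)$ operations.
\end{remark}

{\bf Discussion} a) The value $\mu_*$ is the boundary of \cite{Ing,DJ}. It remains valid for a single series whose number of candidate lags is proportional to its length. The effective sample size is exactly $n(p-S)$.

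b) The two rates have the same order for $s\le\sqrt S$. For larger $s$, positivity helps: $np\psi_+^2\asymp S/s^2$, while $np\psi^2\asymp\sqrt S/s$. We do not determine exact constants for $s\gtrsim\sqrt S$.

Table \ref{tab} compares our conditions with those of \cite{BBS}. Its last row refers to the next section.

\begin{table}[h]
\centering
\caption{Order of $np\sigma^2$ required for a fixed small risk, for $2\le s\le S/2$}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & Sufficient in \cite{BBS} & Minimax order\\ \hline
One-sided test & $s+\log(S/s)$ & $\log(1+S/s^2)$\\
Two-sided test & $\min\{S^2\log S,\ s^3\log(S/s)\}$ & $\log(1+\sqrt S/s)$\\
Lag selection & $s\log S$ & $s\log s+\log S$\\ \hline
\end{tabular}
\end{table}

\section{Minimax lag selection for stationary time series}

The Hamming risk of a selector $\hat A\subseteq\{1,\dots,S\}$ is $R^{LS}(\hat A,\F)=\sup_{\Sigma\in\F}\E_\Sigma|\hat A\triangle A|$. For $\delta\in(0,1/4]$ put
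\[
\phi^2=\frac{s\log(s/\delta)+\log S}{np},\qquad \tau=C_2\phi .
\]
Here and below, $C_1$ and $C_2$ are large absolute constants, chosen in that order.

If $S<C_1(s/\delta)^{10}$, we threshold as in \cite{BBS}: $\hat A=\{j\le S:|Z_j|>\tau\sqrt{N_j}\}$. Otherwise the selector has three steps.
\begin{enumerate}
\item \emph{Pilot estimate.} Let $\rho=1/(20s^2)$ and draw $U$ uniformly from $[1/4,3/4]$, independently of the data. Set $\tilde\theta_{\pm j}=\rho\lfloor Y_j/\rho+U\rfloor$ for $1\le j\le S$. Set $\tilde\theta_0=1$ and $\tilde\theta_j=0$ for $|j|>S$.
\item \emph{Filter.} If $\Omega(\tilde\theta)+2I$ is positive definite, let $h$ minimize the strictly convex function $h^T(\Omega(\tilde\theta)+2I)h+\|h\|_*^2$ subject to $h_0=1$. If not, take $h=(1,0,\dots,0)$. Put $h_a=0$ for $a\ge\ell$.
\item \emph{Backward pass.} Start from $\hat A=\emptyset$. For $k=S,S-1,\dots,1$, compute
\[
\beta_k=\sum_{j\in\hat A}|h_{j-k}|,\qquad
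R_k=\begin{cases}\sum_{0\le a<\ell,\ k+a\notin\hat A}h_aY_{k+a},&\beta_k\le s^{-1/2},\\ Y_k,&\beta_k>s^{-1/2}.\end{cases}
\]
Add $k$ to $\hat A$ if $|R_k|>\tau$. Stop as soon as $|\hat A|=s$.
\end{enumerate}

\begin{theorem}\label{select}
Let $n\ge1$, $1\le s\le S<p/2$ and $\delta\in(0,1/4]$.
\begin{enumerate}
\item[(i)] If $\sigma\ge2C_2\phi$, the selector above satisfies $R^{LS}(\hat A,\F)\le\delta$.
\item[(ii)] If $s\le S/2$ and $\sigma\le c\min\{\phi,1/\log(2s)\}$, every selector, randomized or not, satisfies $R^{LS}(\hat A,\F)>\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
The term $1/\log(2s)$ cannot be removed, because $\F$ is empty for $\sigma>C/\log(2s)$. To see this, let $\Sigma\in\F$. The polynomial $\sum_j(1-|j|/p)\theta_je^{ij\omega}$ is non-negative and has mean one. It has $2s+1$ non-zero coefficients, each of modulus at least $\sigma/2$. By the theorem of Konyagin and of McGehee, Pigno and Smith \cite{MPS}, a trigonometric polynomial with $k$ non-zero coefficients, all of modulus at least one, has $L^1$ norm at least $c\log k$. Hence $\sigma\log(2s)\le C$.
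\end{remark}

For a sparse Gaussian mean with noise variance $1/N$, the corresponding threshold is $N\sigma^2\asymp\log S$ at fixed $\delta$ \cite{BNST}. The additional term here arises because the non-zero correlations inflate the noise.

\section{Proofs}

Stack the observations into $X\in\mathbb R^N$. Let $B_j$ be the $p\times p$ matrix with entries $\one\{|a-b|=j\}$. Put $D_j=N_j^{-1/2}I_n\otimes B_j$ and $D(a)=\sum_ja_jD_j$. Then $Z_j=\frac12X^TD_jX$, and $X$ has covariance $V=I+T$ with $T=D(\mu)$.

We write $\|M\|$, $\|M\|_F$ and $\|M\|_r$ for the operator norm, the Frobenius norm and the largest absolute row sum. The last is submultiplicative, dominates $\|M\|$ for symmetric $M$, and satisfies $|\Tr M|\le N\|M\|_r$. The $D_j$ have disjoint supports and entries at most $\sqrt{2/N}$, and $\Tr(D_jD_k)=2\one_{j=k}$. Therefore
\begin{equation}\label{basic}
\|D_j\|_r\le\frac3{\sqrt N},\qquad
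\sum_k[\Tr(D_kM)]^2\le2\|M\|_F^2,\qquad
\sum_k|\Tr(D_kM)|\le\sqrt{2N}\,\|M\|_r .
\end{equation}

For symmetric $M$, let $\widetilde M=V^{1/2}MV^{1/2}$ and $W=\frac12(X^TMX-\Tr MV)$. Diagonalizing $\widetilde M$ gives $\operatorname{Var}W=\frac12\|\widetilde M\|_F^2$ and, when $\|\widetilde M\|<1$,
\begin{equation}\label{mgf}
\log\E e^W=\sum_{r\ge2}\frac{\Tr[(MV)^r]}{2r}\le\frac{\|\widetilde M\|_F^2}{4(1-\|\widetilde M\|)} .
\end{equation}
Chernoff's method then gives the usual bound, valid for every symmetric $M$:
\begin{equation}\label{bern}
\P\big(|W|>\|\widetilde M\|_F\sqrt x+\|\widetilde M\|x\big)\le2e^{-x}.
\end{equation}

\subsection{Proof of Proposition \ref{port}}

Under $\P_0$, the statistic $Q$ is centered, and $\operatorname{Cov}(Z_j^2,Z_k^2)$ equals $2\one_{j=k}$ plus a fourth cumulant. By \eqref{mgf}, this cumulant is a fixed linear combination of traces of products of four matrices $D_j$ or $D_k$. Each such trace is at most $81/N$. Thus $\E_0Q^2\le2S+CS^2/N\le CS$.

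Under $\P_\Sigma$,
\begin{equation}\label{var}
\E\xi_j^2=1+\Tr(D_j^2T)+\tfrac12\Tr[(D_jT)^2].
\end{equation}
The trace $\Tr(D_j^2D_a)$ vanishes unless $a=2j$, and it is at most $27/\sqrt N$. Hence
\begin{equation}\label{lin}
\sum_j|\Tr(D_j^2T)|\le27|\mu|_1/\sqrt N\le27|\mu|.
\end{equation}
The last term of \eqref{var} contributes $\frac n{2N}\sum_{a,b=1}^S\theta_a\theta_b\mathcal K_{ab}$ to $\E Q$, where $\mathcal K_{ab}=\sum_{j\le S}\Tr(B_jB_aB_jB_b)$. Each trace counts the closed walks in $\{1,\dots,p\}$ with successive step lengths $j,a,j,b$.

Let $a<b$. The two steps of length $j$ must have the same direction, and $2j=b\pm a$. Up to reflection, the walk visits $t,\ t+j,\ t+b-j,\ t+b$, so it has $p-b$ possible starting points. Consequently
\[
\mathcal K_{ab}=4\min(p-a,p-b)\,\one\{a\equiv b\bmod 2\}\qquad(a\ne b).
\]
The right side, extended to $a=b$, is positive semidefinite: on each parity class it is a Brownian covariance. On the diagonal, $\mathcal K_{aa}\ge\Tr B_a^4\ge2(p-a)$. So the contribution is at least
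\[
-\frac nN\sum_a(p-a)\theta_a^2=-\frac{|\mu|^2}N\ge-\frac{|\mu|^2}3 .
\]
Adding $\sum_j(N_j/N)\mu_j^2\ge|\mu|^2/2$ and using \eqref{lin} finishes the proof. \qed

\subsection{Proof of Proposition \ref{local}}

Constants in this proof may depend on $K$. We have $|\mu|_1\le\sqrt{KS}$, so $\|V\|_r\le C$. Let $\Gamma_{jk}=\E\xi_j\xi_k=\frac12\Tr(D_kVD_jV)$. The matrix $VD_jV-D_j=TD_jV+D_jT$ has Frobenius norm at most $C|\mu|/\sqrt N$. Hence \eqref{basic} gives
\begin{equation}\label{gam}
\sum_k(\Gamma_{jk}-\one_{j=k})^2\le\frac C{\sqrt S},\qquad\sum_k|\Gamma_{jk}|\le C .
\end{equation}
By \eqref{var} and \eqref{lin}, we also have $\sum_j|\Gamma_{jj}-1|\le C|\mu|+CS|\mu|^2/N\le C\sqrt S$.

Define
\[
m_j=\log\E e^{\lambda\xi_j}-\frac{\lambda^2}2,\qquad
c_{jk}=\log\frac{\E e^{\lambda(\xi_j+\xi_k)}}{\E e^{\lambda\xi_j}\,\E e^{\lambda\xi_k}} .
\]
The $r$th term of each series \eqref{mgf} involved here is at most $N(C|\lambda|/\sqrt N)^r$ in modulus. For large $S$ it follows that
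\[
|m_j|\le\lambda^2|\Gamma_{jj}-1|+\frac{C|\lambda|^3}{\sqrt N},\qquad
\Big|c_{jk}-\lambda^2\Gamma_{jk}-\frac{\lambda^3}2(t_{jk}+t_{kj})\Big|\le\frac{C\lambda^4}N ,
\]
where $t_{jk}=\Tr[(D_jV)^2D_kV]$. By \eqref{basic}, $\sum_k|t_{jk}|\le C/\sqrt N$. Since $\lambda^2\le3\log S$ and $N>2S$, we obtain for $S\ge S_K$
\[
|m_j|\le1,\qquad|c_{jk}-\lambda^2\one_{j=k}|\le1,\qquad
\sum_j|m_j|\le C|\lambda|^3\sqrt S,\qquad\sum_{j\ne k}|c_{jk}|\le C\lambda^4S .
\]
Together with \eqref{gam}, this proves (a).

The sum in (b) has mean $\sum_{j\in J}(e^{m_j}-1)$ and variance $\sum_{j,k\in J}e^{m_j+m_k}(e^{c_{jk}}-1)$. Its second moment is thus at most $CS(\lambda^6+e^{\lambda^2}+\lambda^4)\le CSe^{\lambda^2}$.

For (c) we use the following result of Ledoux, Nourdin and Peccati \cite[Proposition 3.1]{LNP}, combined with conditional Jensen. Suppose that a centered vector $\xi$ and a random matrix $W$ satisfy $\E[\xi_jf(\xi)]=\sum_k\E[W_{jk}\partial_kf(\xi)]$ for all smooth test functions $f$. Then the squared quadratic Wasserstein distance from $\xi$ to a standard Gaussian vector is at most $\E\|W-I\|_F^2$.

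Gaussian integration by parts shows that $(\xi_j)_{j\in A}$ satisfies this identity with $W_{jk}=\frac12X^TD_jVD_kX$. This variable has mean $\Gamma_{jk}$ and variance at most $\frac12\|\widetilde D_j\widetilde D_k\|_F^2\le C/N$. By \eqref{gam},
\[
\E\|W-I\|_F^2\le C|A|^2/N+C|A|/\sqrt S\le C|A|/\sqrt S .
\]
This proves (c). \qed

\subsection{Proof of Proposition \ref{filter}}

The bound on $|\Omega_{ab}|$ follows from $|\theta_v|\le1$.

(a) Let $M$ be the $p\times p$ matrix with $M_{t,t+k+a}=h_a$ for $1\le t\le\ell$ and $0\le a<\ell$, and with zeros elsewhere. Then $\sum_ah_aY_{k+a}=(n\ell)^{-1}X^T(I_n\otimes M)X$, and
\[
\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2=\sum_{t,t',a,b}h_ah_b\,\theta_{t-t'}\theta_{t-t'+a-b}=\ell\,h^T\Omega h .
\]
In particular $\Omega\succeq0$. The matrix $M$ is a section of a convolution operator, so $\|M\|\le\|h\|_*$. Also $\|\Sigma\|\le2s+1$ and $n\ell\ge N/8$. Symmetrization increases neither the operator norm nor the Frobenius norm, so \eqref{bern} gives (a).

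(b) We first show that
\begin{equation}\label{det}
\log\det(I+\Omega)\le C\ell .
\end{equation}
Let $F_m(\omega)=\sum_j(1-|j|/m)_+e^{ij\omega}$ be the Fej\'er kernel. It satisfies $0\le F_m(\omega)\le\min\{m,\pi^2/(m\omega^2)\}$ on $[-\pi,\pi]$. By the Carath\'eodory--Toeplitz theorem, there is a probability measure $\nu$ on the circle with $\theta_j=\int e^{ijx}d\nu(x)$ for $|j|<p$. Let $\omega_k=2\pi k/\ell$ for $k\in\mathbb Z/\ell\mathbb Z$. In the orthonormal basis $u_k=\ell^{-1/2}(e^{ia\omega_k})_a$,
\[
u_k^*\Omega u_k=\iint F_\ell(\omega_k-x)F_\ell(x-y)\,d\nu(x)\,d\nu(y).
\]
Put
\[
\nu_k=\ell\,\nu([\omega_k,\omega_k+2\pi/\ell)),\qquad
\langle k\rangle=1+\operatorname{dist}(k,\ell\mathbb Z),\qquad
\varphi_b=\sum_k\nu_k\langle b-k\rangle^{-2}.
\]
Then $\nu_b\le\varphi_b$ and $\sum_b\varphi_b\le4\ell$. The bound on $F_\ell$ gives $u_k^*\Omega u_k\le C\sum_b\varphi_b^2\langle k-b\rangle^{-2}$. By Hadamard's inequality and the subadditivity of $\log(1+x)$,
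\[
\log\det(I+\Omega)\le\sum_{b,k}\log\Big(1+\frac{C\varphi_b^2}{\langle k-b\rangle^2}\Big)
\le2\sum_b\int_0^\infty\log\Big(1+\frac{C\varphi_b^2}{x^2}\Big)dx=2\pi\sqrt C\sum_b\varphi_b .
\]
This proves \eqref{det}.

Now let $\chi$ be any probability measure on the circle, and put $\Pi_{ab}=\int\cos((a-b)\omega)\,d\chi(\omega)$. The matrix $\Pi$ is positive semidefinite with trace $\ell$. So the Toeplitz matrix $P=I+\Omega+\Pi$ satisfies
\[
\log\det P\le\log\det(I+\Omega)+\Tr\Pi\le C\ell .
\]
Let $v_i$ be the minimum of $h^TPh$ over filters with $h_0=1$ supported on $\{0,\dots,i-1\}$. The $v_i$ are non-increasing. Since $P$ is Toeplitz, $v_i$ is the ratio of its leading minors of orders $i$ and $i-1$. Thus $v_1\cdots v_\ell=\det P$, and $v_\ell\le C$. We have shown that
\[
\sup_\chi\ \inf_{h_0=1}\Big\{h^T(I+\Omega)h+\int\Big|\sum_ah_ae^{ia\omega}\Big|^2d\chi(\omega)\Big\}\le C .
\]
The expression in braces is convex and continuous in $h$. It is affine and continuous in $\chi$, which ranges over a weakly compact convex set. Sion's minimax theorem exchanges the supremum and the infimum, and (b) follows. \qed

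\subsection{Proof of Theorem \ref{MS}}

Chebyshev's inequality and Proposition \ref{port} bound both critical values by $C\sqrt{S/\alpha}$. The Carbery--Wright inequality \cite{CW} states that a polynomial $W$ of degree at most four in a Gaussian vector satisfies
\[
\P(|W|\le t)\le C\big(t/\sqrt{\E W^2}\big)^{1/4}\le C\big(t/|\E W|\big)^{1/4}.
\]
Apply it to $L$, whose mean is $\sum_j\mu_j$. Apply it also to $Q$, whose mean is at least $|\mu|^2/12$ once $|\mu|$ exceeds an absolute constant. For smaller $|\mu|$, the bound involving $|\mu|^2$ holds trivially after enlarging $C$. \qed

\subsection{Proof of Theorem \ref{rate}}

{\bf Upper bounds.} On the support, $|\mu_j|\ge m:=\sigma\sqrt{N/2}$. By Theorem \ref{MS}, there is $K=K(\alpha)$ such that the type II error is at most $\alpha$ whenever
\begin{equation}\label{easy}
\max\Big\{|\mu|^2,\ \Big|\sum_j\mu_j\Big|\Big\}\ge K\sqrt S .
\end{equation}
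Suppose that $s>\sqrt S$. Then $N\psi^2\ge\sqrt S/(2s)$ and $N\psi_+^2\ge S/(2s^2)$. So \eqref{easy} holds in both problems when $C_\alpha$ is large.

Suppose now that $s\le\sqrt S$. Then $\psi_+\ge\psi$, so only the two-sided statement needs proof. Since $N\psi^2\ge\log2$, condition \eqref{easy} holds for $S<S_K$ if $C_\alpha$ is large. We may therefore assume that $S\ge S_K$ and $|\mu|^2\le K\sqrt S$. Proposition \ref{local} then applies under both $\P_0$ and $\P_\Sigma$. Under $\P_0$, Chebyshev's inequality for $H_k$ and Markov's inequality for $H_k+S\ge0$ give
\begin{equation}\label{qk}
q_k\le C'\min\big\{k\sqrt{Se^k},\ k^2S\big\},
\end{equation}
where $C'$ denotes a constant depending only on $\alpha$.

Take $k=\lceil\log(1+S/s^2)\rceil$. Then $\sqrt{Se^k}\le se^k$ and $k\le6N\psi^2$, so $m\ge C_\alpha\sqrt{k/12}$. By Proposition \ref{local}(a,b), the following both hold with $\P_\Sigma$-probability at least $1-\alpha$: the terms of $H_k$ with $j\notin A$ sum to at least $-C'se^k$, and $\sum_{j\in A}\xi_j^2\le4s/\alpha$. On this event, at least half of the $j\in A$ have $|\xi_j|\le\sqrt{8/\alpha}\le m/2$. Hence
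\[
H_k\ge\frac s4\exp\Big(\frac{m\sqrt k-k}{2}\Big)-s-C'se^k .
\]
For large $C_\alpha$ this exceeds $C'kse^k\ge q_k$.

\medskip
{\bf Lower bounds.} Fix $m>0$ and a set $J\subseteq\{1,\dots,S\}$ of size $M\ge s$. Let $a\in\mathbb R^S$ have as its support a uniformly random $s$-subset of $J$. Under the \emph{one-sided prior}, its non-zero entries equal $m$. Under the \emph{two-sided prior}, they equal $\pm m$ with independent fair signs.

The trace $\Tr(D_{j_1}\cdots D_{j_4})$ lies in $[0,81/N]$. It vanishes unless $\pm j_1\pm j_2\pm j_3\pm j_4=0$ for some choice of signs. Any $r$ given lags belong to the support with probability at most $(s/M)^r$. So the quadruples in which every index is repeated contribute at most $Cm^4s^2/N$ to $\E\Tr D(a)^4$. The other quadruples contribute zero under the two-sided prior. Among them, at most $CM^{r-1}$ have $r$ distinct indices and non-zero trace, because the signs and the other indices determine an unrepeated index. Thus
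\begin{equation}\label{four}
\E\Tr D(a)^4\le\frac{Cm^4}{N}\times\begin{cases}s^2+s^4/M&\text{(one-sided)},\\ s^2&\text{(two-sided)}.\end{cases}
\end{equation}

Let $0<\zeta\le1/16$ and $\mathcal G=\{a:\Tr D(a)^4\le\zeta\}$. For $a\in\mathcal G$ we have $\|D(a)\|\le1/2$. So $V_a=I+D(a)$ corresponds to a matrix in $\mathcal C_S$ with $\theta_j=a_j/\sqrt{N_j}$. Denote its law by $\P_a$, and put $\Lambda_a=d\P_a/d\P_0$. For $a,b\in\mathcal G$, Cauchy--Schwarz gives $\|D(a)D(b)\|_F^2\le\zeta$. A Gaussian integral and the series for $\log\det$ then give
\begin{equation}\label{pair}
\E_0\Lambda_a\Lambda_b=\det\big(I-D(a)D(b)\big)^{-1/2}\le\exp(\langle a,b\rangle+\zeta).
\end{equation}
Given events $E_a$, let $\bar\Lambda$ be the prior average of $\one_{a\in\mathcal G}\Lambda_a\one_{E_a}$. If the matrices charged by the prior on $\mathcal G$ belong to the alternative, every test has risk at least
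\begin{equation}\label{second}
\E_0\min(1,\bar\Lambda)\ge1-\big(\E_0\bar\Lambda^2-2\E_0\bar\Lambda+1\big)^{1/2}.
\end{equation}
The size $d$ of the intersection of two independent supports is hypergeometric. Hoeffding's comparison with the binomial law \cite[Theorem 4]{Hoe} gives
\begin{equation}\label{hyp}
\E z^d\le\exp\big(s^2(z-1)/M\big),\qquad z\ge1 .
\end{equation}

Now take $M=S$, and let each $E_a$ be the whole sample space. Take $m^2=\zeta N\psi_+^2$ for the one-sided prior and $m^2=\zeta N\psi^2$ for the two-sided prior. The resulting matrices lie in the alternative if $c_\alpha=\sqrt\zeta$. Since $\log(1+x)\le\min(x,\sqrt x)$, the bound \eqref{four} is at most $C\zeta^2$. Markov's inequality gives $\E_0\bar\Lambda\ge1-C\zeta$.

For the second moment we use $(1+x)^\zeta-1\le\zeta x$. Under the one-sided prior, $\E e^{\langle a,b\rangle}=\E e^{m^2d}$ and $e^{m^2}-1\le\zeta S/s^2$. Under the two-sided prior, $\E e^{\langle a,b\rangle}=\E(\cosh m^2)^d$ and
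\[
\cosh m^2-1\le(e^{m^2}-1)^2\le\zeta^2S/s^2 .
\]
In both cases \eqref{pair} and \eqref{hyp} give $\E_0\bar\Lambda^2\le e^{2\zeta}$. By \eqref{second}, the risk is at least $1-C\sqrt\zeta$. Choose $\zeta$ small in terms of $\alpha$. \qed

\subsection{Proof of Theorem \ref{sharp}}

Put $t=\sqrt{2\log S}$, and note that $\mu_*\to\infty$. By passing to subsequences, we may treat the cases $s\ge S^{1/4}$ and $s<S^{1/4}$ separately. In the second case, $t/2\le\mu_*\le t$.

\medskip
{\bf Upper bound.} By Theorem \ref{MS}, the type II error over alternatives with $|\mu|^2>K\sqrt S$ tends to zero as $K\to\infty$, uniformly in $n,p,s,S$. It therefore suffices to consider a sequence of alternatives with $|\mu|^2\le K\sqrt S$, for fixed $K$. On the support, $|\mu_j|\ge(1+\eps)\mu_*$.

Let $u=\min(\mu_*,\sqrt{2\log s})$. We claim that, with probability tending to one,
\begin{equation}\label{count}
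\#\{j\in A:\ |Z_j|\ge u+(1+\eps/2)\mu_*\}\ge se^{-u^2/2}\ge1 .
\end{equation}
In the coupling of Proposition \ref{local}(c), $\max_{j\in A}|\xi_j-G_j|\le1$ with probability tending to one. So it suffices to count the $j\in A$ with $\operatorname{sign}(\mu_j)G_j\ge u+1-\eps\mu_*/2$. Along a subsequence where $u$ is bounded, $s$ is bounded, and all $j\in A$ qualify with probability tending to one. Along a subsequence where $u\to\infty$, the count is binomial, with mean eventually at least $s\,\P(\mathcal N(0,1)\ge u-2)$. The ratio of this quantity to $se^{-u^2/2}$ tends to infinity, and Chebyshev's inequality proves \eqref{count}.

If $s\ge S^{1/4}$, then $u=\mu_*$. Take $k=\lceil\mu_*^2\rceil$. By \eqref{count}, the terms of $H_k$ with $j\in A$ sum to at least $cse^{(1+\eps/2)\mu_*^2}-s$. By Proposition \ref{local}(b) and \eqref{qk}, the sum of the other terms and $q_k$ are both
\[
O_\P\big(k\sqrt{Se^k}\big)=O_\P\big(\mu_*^2se^{\mu_*^2}\big).
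\]
Hence $H_k>q_k$ with probability tending to one.

If $s<S^{1/4}$, then $u+\mu_*=t$, and \eqref{count} gives $\max_j|Z_j|\ge(1+\eps/4)t$. For $k=\lceil t^2\rceil$ this yields $H_k\ge cS^{1+\eps/2}-S$. By \eqref{qk}, this eventually exceeds $q_k$.

\medskip
{\bf Lower bound.} Use the one-sided prior of the previous proof, with
\[
J=\{j:(1-\eps)S<j\le S\},\qquad m=(1-\eps/2)\mu_* .
\]
Then $M\ge\eps S$. On $J$ we have $N_j\le(1+\eps)n(p-S)$, so $m/\sqrt{N_j}\ge(1-\eps)\sigma_*$. The bound \eqref{four} is $O(\mu_*^4s^2/S)=o(1)$. We can thus let $\zeta\to0$ while the prior probability of $\mathcal G$ tends to one.

If $s\ge S^{1/4}$, let each $E_a$ be the whole sample space. Since $s^2e^{m^2}/M\le\eps^{-1}e^{m^2-\mu_*^2}\to0$, the result follows from \eqref{pair}--\eqref{hyp}.

If $s<S^{1/4}$, let $E_a=\{Z_j\le t\text{ for all }j\in\operatorname{supp}a\}$. Eventually $sm^2\le\sqrt S$, so Proposition \ref{local}(c) gives $\max_{j\in\operatorname{supp}a}\xi_j\le\sqrt{2\log s}+O_\P(1)$, uniformly in $a\in\mathcal G$. As $t-m=\sqrt{2\log s}+\eps\mu_*/2$, it follows that $\E_0\bar\Lambda\to1$.

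Fix $a,b\in\mathcal G$ whose supports share $d\ge1$ lags, and let $W$ be the sum of the $Z_j$ over these lags. The probability measure $\P_{ab}$ proportional to $\Lambda_a\Lambda_b\,\P_0$ is centered Gaussian, with covariance
\[
V_{ab}=(V_a^{-1}+V_b^{-1}-I)^{-1}=V_b\big(I-D(a)D(b)\big)^{-1}V_a .
\]
Therefore $\|V_{ab}-I-D(a+b)\|_F\le C\sqrt\zeta$. This gives $\E_{ab}W=2md+O(\sqrt{d\zeta})$. Since $st/\sqrt N\to0$, it also gives $\|V_{ab}\|=1+o(1)$.

Let $\kappa=(2m-t)_+\le t$. The sum of the $D_j$ over the shared lags has squared Frobenius norm $2d$ and operator norm $o(1/t)$. By \eqref{mgf}, uniformly in $a$ and $b$,
\[
\P_{ab}(E_a\cap E_b)\le\E_{ab}\,e^{-\kappa(W-td)}\le\exp\big(-d\kappa^2/2+d\cdot o(t^2)\big).
\]
Put $g(x)=x^2-(2x-t)_+^2/2$. With \eqref{pair} and \eqref{hyp}, we obtain
\[
\E_0\bar\Lambda^2\le\exp\Big(\zeta+\frac{s^2}{\eps S}\,e^{g(m)+o(t^2)}\Big).
\]
Now $g(\mu_*)=\log(S/s^2)$, and $g'(x)=2\min(x,t-x)$ on $[0,t]$. Since $\mu_*-m\ge\eps t/4$, we have $g(m)\le\log(S/s^2)-\eps^2t^2/32$. So $\E_0\bar\Lambda^2\le1+o(1)$, and \eqref{second} finishes the proof. \qed

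\subsection{Proof of Theorem \ref{select}}

{\bf Upper bound.} We may assume that $\F$ is non-empty, so that $\phi\le\sigma\le1$.

First let $S<C_1(s/\delta)^{10}$. We have $\|\widetilde D_j\|_F^2\le\|D_j\|^2\|V\|_F^2\le Cs$ and $\|\widetilde D_j\|\le Cs/\sqrt N$. Apply \eqref{bern} with $x=\log(2S/\delta)\le C\log(s/\delta)$. For large $C_2$, each estimate $Z_j/\sqrt{N_j}$ has error less than $\tau$ with probability at least $1-\delta/S$. The Hamming risk is then at most $\delta$.

Now let $S\ge C_1(s/\delta)^{10}$. In particular, $s^2\log S\le N$.

\emph{The pilot estimate.} Define $\bar\theta$ in the same way as $\tilde\theta$, with $\theta_j$ in place of $Y_j$. It depends on $U$ but not on the data, and it vanishes wherever $\theta$ does. Apply Proposition \ref{filter}(a) with $h=(1,0,\dots,0)$. With probability at least $1-2/S$,
\[
\max_{j\le S}|Y_j-\theta_j|\le\eta:=C\sqrt{s\log S/N},
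\]
and $\eta<\rho/4$ for large $C_1$. On this event $\tilde\theta=\bar\theta$, unless $\theta_j/\rho+U$ is within $\eta/\rho$ of an integer for some $j\in A$. Hence, for large $C_1$,
\begin{equation}\label{pilot}
\P(\tilde\theta\ne\bar\theta)\le\frac2S+\frac{4s\eta}\rho\le Cs^{7/2}\sqrt{\frac{\log S}S}\le\frac\delta{4s}.
\end{equation}

\emph{The filter.} With $\ell_1$ norms taken over all of $\mathbb Z$,
\[
\|\Omega(\bar\theta)-\Omega\|\le|\bar\theta-\theta|_1\big(|\bar\theta|_1+|\theta|_1\big)\le2s\rho\cdot7s\le1 .
\]
So $\Omega+I\preceq\Omega(\bar\theta)+2I\preceq\Omega+3I$. By Proposition \ref{filter}(b), the filter $\bar h$ computed from $\bar\theta$ satisfies $\bar h^T\Omega\bar h+\|\bar h\|_*^2\le C$.

\emph{The backward pass.} Condition on $U$. Define $\bar\beta_k$ and $\bar R_k$ as in Step 3, with $\bar h$ in place of $h$ and $A\cap(k,S]$ in place of $\hat A$. Each $\bar R_k$ is a linear form in $Y$ with deterministic coefficients, and its mean is $\theta_k$.

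Suppose that $\bar\beta_k\le s^{-1/2}$. The filter used in $\bar R_k$ is $h'=\bar h-v$ with $|v|_1\le s^{-1/2}$. Thus $v^T\Omega v\le3$, and $h'^T\Omega h'+\|h'\|_*^2\le C$. Apply Proposition \ref{filter}(a) with $x=\log(16sS/\delta)\le C\log S$. With probability at least $1-\delta/(8s)$, all such $k$ satisfy
\[
|\bar R_k-\theta_k|\le C\sqrt{\log S/N}.
\]
By Cauchy--Schwarz, the number of remaining $k$ is at most $s\sum_k\bar\beta_k^2\le s^3|\bar h|^2\le Cs^3$. For these $k$ we have $\bar R_k=Y_k$. Apply Proposition \ref{filter}(a) with $x=C\log(s/\delta)$. With probability at least $1-\delta/(8s)$, they all satisfy
\[
|\bar R_k-\theta_k|\le C\sqrt{s\log(s/\delta)/N}.
\]

Combine these bounds with \eqref{pilot}. For large $C_2$, with probability at least $1-\delta/(2s)$, we have $h=\bar h$ and $\max_k|\bar R_k-\theta_k|<\tau$. On this event, downward induction on $k$ shows that $R_k=\bar R_k$ and that every decision is correct. Thus $\hat A=A$. The loss never exceeds $2s$, so the risk is at most $\delta$.

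\medskip
{\bf Lower bound.} A positive even trigonometric polynomial $f$ of degree at most $S$ and mean one defines, through its coefficients, a matrix in $\mathcal C_S$. This matrix is a principal block of the circulant matrix of order $2p$ with eigenvalues $f(\pi k/p)$. Data processing and the inequality $x-1-\log x\le(x-1)^2/x$ give
\begin{equation}\label{KL}
\mathrm{KL}(\P_{\tilde f},\P_f)\le\frac n2\sum_{k=1}^{2p}\frac{(\tilde f-f)^2}{\tilde ff}\Big(\frac{\pi k}p\Big).
\end{equation}

\emph{A family of spectral densities.} Let $\gamma=8\sigma$, let $1\le m\le s$, and put $P_m=\sum_{i\le m}F_i/i$. Since $F_i(\omega)\ge4i/\pi^2$ for $|\omega|\le\pi/i$, we have $P_m(\omega)\ge c\min(m,1/|\omega|)$ on $[-\pi,\pi]$. The mean of $P_m$ is at most $1+\log m$.

Let $r$ be a sequence supported in $[1,6m]$, with $|r_j|\le\gamma$ and total variation at most $6\gamma$. Summation by parts gives $|2\sum_jr_j\cos j\omega|\le C_0\gamma P_m(\omega)$ for an absolute constant $C_0$. Define
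\[
f_r(\omega)=b+\tfrac14F_m(\omega)+C_0\gamma P_m(\omega)+2\sum_jr_j\cos j\omega ,
\]
where $b$ is chosen to make the mean equal to one. If $\sigma\le c/\log(2s)$ with $c$ small, then $\gamma\le1/16$ and $b\ge1/2$. Hence
\begin{equation}\label{floor}
f_r\ge\tfrac12+\tfrac14F_m .
\end{equation}
The $j$th coefficient of $f_r$ is at least $r_j$ for $1\le j<m$, and it equals $r_j$ for $j\ge m$.

\emph{Moving one lag.} Take $m=s$ and $r_j=\gamma\one\{1\le j<s\}$. The densities $f_r+2\sigma\cos j\omega$, for $s\le j\le S$, are at least $1/4$. They define more than $S/2$ members of $\F$ with distinct supports. By \eqref{KL}, their pairwise divergences are at most $CN\sigma^2$.

\emph{Moving a block of lags.} Let $s\ge8$, $m=\lfloor s/4\rfloor$ and $d=\lfloor m/2\rfloor\ge s/16$. Put
\[
g(\omega)=\frac{2\gamma}m\cos(2m\omega)F_m(\omega)^2 .
\]
With $w_i=(1-|i|/m)_+$, its coefficients are $g_j=\gamma(w*w)_{j-2m}/m$ for $j\ge0$. They lie in $[0,\gamma]$ and vanish outside $[2,4m-2]$. They are non-increasing for $j\ge2m$, and they are at least $\gamma/8=\sigma$ for $|j-2m|\le m/2$.

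Let $I_0=(2m-d,2m]$ and $I_1=(2m,2m+d]$. Set $r_j=0$ on $I_0$, $r_j=-g_j$ on $I_1$, $r_j=\gamma$ on the rest of $[1,s+d]$, and $r_j=0$ elsewhere. This sequence meets the conditions above, and $s+d\le S$. By \eqref{floor},
\[
|g|/f_r\le8\gamma F_m/m\le1/2 .
\]
So $f_r$ and $f_r+g$ define members of $\F$, with supports $[1,s+d]\setminus I_0$ and $[1,s+d]\setminus I_1$. By \eqref{KL} and Parseval's identity, their divergence is at most
\[
\frac{64n\gamma^2}{m^2}\cdot2p\sum_iw_i^2\le\frac{CN\sigma^2}s .
\]

\emph{Conclusion.} For $s<8$, take two members of the first family and set $d=1$. For every $s$ we then have two members of $\F$ with divergence at most $CN\sigma^2/s$, whose supports differ at $2d$ lags, where $d\ge\max(1,s/16)$. At each of these lags, apply the inequality $\P(E)+\P'(E^c)\ge\frac12e^{-\mathrm{KL}(\P,\P')}$ \cite[Chapter 2]{Tsy}. This gives
\[
R^{LS}(\hat A,\F)\ge\frac d2\,e^{-CN\sigma^2/s}.
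\]
If $\log S\le3s\log(s/\delta)$, then $N\sigma^2/s\le4c^2\log(s/\delta)\le24c^2\log(d/(2\delta))$. For small $c$, the risk therefore exceeds $\delta$.

Otherwise $S>64$ and $N\sigma^2\le2c^2\log S$. Fano's inequality, applied to the first family, gives
\[
R^{LS}(\hat A,\F)\ge\sup_{\Sigma\in\F}\P_\Sigma(\hat A\ne A)\ge1-\frac{CN\sigma^2+\log2}{\log(S/2)}>\frac14\ge\delta
\]
for small $c$. \qed

\end{document}
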